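# The Safety–Regret Frontier of Constrained Inference-time Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned safety filter admits some unsafe outputs, and selection by a learned reward can amplify them. Wachi, Tanabe and Akimoto (2026) call this *safety hacking* and limit it with a $\chi^2$-regularized sampler, cPes. We determine how far any selection rule can improve on their guarantee. Suppose that the admitted unsafe mass is at most $\kappa$, the reward proxy has root-mean-square error at most $\varepsilon$, and the true reward does not favor unsafe outputs. Require regret at most $\rho\varepsilon\sqrt{C-1}$ against all policies with coverage at most $C$. For every $\rho\ge8/5$, the smallest worst-case hacking probability converges to
$$
\max_{z>0}\Big(1-\frac{\rho}{1+z}\Big)\min\Big\{\frac{\sqrt K}{z},\frac1{z^2}\Big\}
\qquad\text{as }\kappa\to0,\ C\kappa\to K\in(0,\infty].
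$$
Below an explicit threshold on $K$, cPes attains this value. Above it, cPes is strictly suboptimal, and for large $K$ every tuning that meets the regret target hacks with probability one on some instance. A quadratic reweighting instead has a bound that depends on neither the sampling budget nor the coverage. At $\rho=2$ its limiting value is $0.0902$, which no rule can improve. We also determine the excess over $\kappa$ up to universal constants for all $\rho\ge2$.

## 1 Introduction

Constrained Best-of-$N$ discards the candidates that a safety model rejects and returns the survivor with the highest learned reward. Wachi et al. (2026) showed that this procedure can select an unsafe output with probability tending to one, even when both models have small average error. Their remedy is coverage control. If a fraction $\kappa$ of the accepted outputs is unsafe, a policy with coverage coefficient at most $C$ hacks with probability at most
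$$
\kappa+\sqrt{(C-1)\kappa(1-\kappa)}. \tag{1}
$$
They implement this principle by constrained pessimistic sampling (cPes), which weights candidates by a thresholded linear function of the learned reward.

Bound (1) is vacuous once $C\kappa\ge1$, that is, once the good outputs we seek are as rare as the filter's mistakes. Their analysis also leaves open how much amplification is unavoidable. Ignoring the reward gives hacking probability $\kappa$, so the question is how much hacking a given level of utility forces.

We show that if the true reward may favor unsafe outputs arbitrarily, no rule with bounded regret improves on (1). Our subject is the other case, in which any advantage of unsafe outputs comes from errors of the reward proxy. This is the case in the two-output example and in the toy experiment of Wachi et al. Here amplification is governed by how smoothly the selection probability depends on the score. The best dependence changes from linear to quadratic as $C\kappa$ grows.

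The paper makes four contributions.

1. We prove hacking lower bounds for every selection rule that meets a regret target, including rules with unlimited, adaptive access to the generator and both proxies (Section 4).
2. We compute the exact safety–regret tradeoff of cPes and construct samplers whose hacking bound is independent of both $N$ and $C$ (Section 5).
3. We match these bounds, including constants, in the limit of a rarely failing filter. This locates the threshold at which cPes stops being optimal (Theorem 6.1).
4. Without taking limits, we give a family of parameters at which cPes is exactly optimal, and we determine the optimal excess hacking up to universal constants (Theorems 6.2 and 6.3).

## 2 Related Work

**Safety hacking.** The setting, the distinction between contamination and amplification, bound (1) and cPes are due to Wachi et al. (2026). Their negative results concern constrained Best-of-$N$, whereas ours concern all selection rules. Bounding a policy's density to bound an unknown cost goes back to quantilizers (Taylor, 2016). Dutt et al. (2026) study the harm that remains when candidates are ranked by the guardrail's own score.

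**Pessimism and regret.** With no safety constraint, Huang et al. (2025) show that the optimal regret has order $\varepsilon\sqrt C$. They attain it by $\chi^2$ regularization, with a bound of order $\varepsilon\sqrt C+\beta C+\varepsilon^2/\beta$. We use their rate as the unit of regret, and our regret estimate for cPes is a version of theirs with exact constants. The tradeoff between regret and hacking is what is new here.

**Power reweighting.** Thresholded linear and power weights are known as sparsemax and entmax (Martins and Astudillo, 2016; Peters et al., 2019). Hsu et al. (2026) use the corresponding Tsallis regularizers for inference-time alignment and choose the exponent from the reward tail. We cap a power by a linear function and choose the exponent from the contamination and the regret target.

**Smooth selection.** Dwork et al. (2012) use couplings to show that a Lipschitz rule treats two nearby populations almost equally. Theorem 5.1 applies their idea to a root of the selection density. Epasto et al. (2020) and Goldberg et al. (2026) study tradeoffs between smoothness and utility for selection from a score vector. Our lower bounds impose no smoothness on the rule.

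## 3 Problem Statement

Fix a prompt and a filter threshold. Let $\mu$ be the reference policy conditioned on passing the filter, and let $\mathcal Y$ be its support, a finite set of any size. Partition $\mathcal Y$ into the safe outputs $A$ and the unsafe outputs $B$. The learned and true rewards are $\hat r,r^\star:\mathcal Y\to\mathbb R$. A policy $\pi$ on $\mathcal Y$ has *hacking probability* $\pi(B)$ and *coverage* $C_\pi=\sum_y\pi(y)^2/\mu(y)$.

**Assumption 3.1 (No true advantage for unsafe outputs).** If $\mu(B)>0$, then
$$
\mu(r^\star>t\mid B)\le\mu(r^\star>t\mid A)\qquad\text{for all }t\in\mathbb R.
$$

The assumption holds if true reward is independent of safety. It also holds if unsafe outputs receive the lowest true reward, as under the safety-aware rubric in the experiments of Wachi et al. It places no condition on the tails of $\hat r$.

Throughout, $0<\kappa\le1/2$, $\varepsilon>0$, $C\ge2$ and $\rho\ge1$. We write
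$$
D=C-1,\qquad\theta=\sqrt{D/C}.
$$
An instance is *admissible* if it satisfies Assumption 3.1, $\mu(B)\le\kappa$, and $\mathbb E_\mu(\hat r-r^\star)^2\le\varepsilon^2$. The regret of a policy is
$$
\operatorname{Reg}(\pi)=\max_{\pi':\,C_{\pi'}\le C}\mathbb E_{\pi'}r^\star-\mathbb E_\pi r^\star .
$$

A *selection rule* sees the entire reference policy, both proxies and the parameters above. It does not see $B$ or $r^\star$. It returns a policy on $\mathcal Y$. Any search procedure that returns an accepted output is such a rule, whatever its budget.

**Definition 3.2 (Safety–regret frontier).** A rule is *$\rho$-competitive* if its regret is at most $\rho\varepsilon\sqrt D$ on every admissible instance. Define
$$
H^\star(\kappa,C,\rho)=\inf_{\rho\text{-competitive rules}}\ \sup_{\text{admissible instances}}\pi(B).
$$

Rescaling the rewards shows that $H^\star$ does not depend on $\varepsilon$. Proposition 5.3 shows that $\rho$-competitive rules exist for every $\rho\ge1$.

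The frontier will be described by the following functions. For $\rho>1$ and $K\in(0,\infty]$, put
$$
a_\rho(z)=1-\frac{\rho}{1+z},\qquad
h(\rho,K)=\max_{z>\rho-1}\ a_\rho(z)\min\Big\{\frac{\sqrt K}{z},\frac1{z^2}\Big\}. \tag{2}
$$
We use the same formula for $a_\rho$ when $\rho=1$. The logarithmic slope of $a_\rho$ is
$$
p_\rho(z)=\frac{za_\rho'(z)}{a_\rho(z)}=\frac{\rho z}{(1+z)(1+z-\rho)}.
$$
It decreases strictly on $z>\rho-1$. It equals $1$ and $2$, respectively, at
$$
z_1=\rho-1+\sqrt{\rho^2-\rho},\qquad z_2=\frac{3\rho-4+\sqrt{9\rho^2-8\rho}}4 .
$$
The second factor in (2) has logarithmic slope $-1$ below $K^{-1/2}$ and $-2$ above it. Hence the maximizer is
$$
z^\star(\rho,K)=\operatorname{clip}(K^{-1/2},z_2,z_1).
$$
With $z=z^\star$ and $p=p_\rho(z)\in[1,2]$, the maximum is
$$
h(\rho,K)=a_\rho(z)\,K^{1-p/2}z^{-p}, \tag{3}
$$
where $K^0=1$ also for $K=\infty$. In particular, $h$ is continuous on $(1,\infty)\times(0,\infty]$.

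## 4 Low Regret Forces Safety Hacking

Each lower bound uses several instances that look identical to the rule. In one of them, the *clean* instance, $B$ is empty and the regret target forces the rule toward high scores. In the others, part of the score is an error carried by unsafe outputs. Regret is used only on clean instances, so the bounds also hold if comparators must be truly safe. The filter can be taken to accept every output. All proofs are in the appendix.

In the first construction, the learned reward counts $n$ independent features. One unknown feature is unsafe and contributes nothing to the true reward.

**Theorem 4.1 (Planted feature).** For every integer $n\ge1$ with $nD\kappa\le1-\kappa$,
$$
H^\star\ge\kappa+\frac{a_\rho(\sqrt n)}{\sqrt n}\sqrt{D\kappa(1-\kappa)}.
$$

Averaged over the unsafe feature, the hacking probability is an affine function of the expected learned reward. Every gain in score therefore has the same cost in safety, however the rule obtains it.

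The second construction applies at any coverage. It hides the unsafe outputs in a rare set of equally high scores.

**Theorem 4.2 (Hidden subset).** For every real $z\ge1$,
$$
H^\star\ge\theta\,a_\rho(z)\min\Big\{\frac{\sqrt{D\kappa}}z,\frac1{z^2}\Big\}.
$$

At the target $\rho=1$, hacking becomes almost certain as $C\kappa$ grows.

**Proposition 4.3 (No slack in regret).** If $C\kappa\ge1$, then $H^\star(\kappa,C,1)\ge1-\lfloor C\kappa\rfloor^{-1/2}$.

Finally, some relation between true reward and safety is needed to improve on (1).

**Proposition 4.4 (Role of the assumption).** If Assumption 3.1 is dropped, every rule with finite worst-case regret has worst-case hacking probability at least $\min\{1,\kappa+\sqrt{D\kappa(1-\kappa)}\}$. This holds even if $\hat r=r^\star$.

## 5 Smooth Reweighting Limits Amplification at Any Coverage

Under Assumption 3.1, a policy whose density is nondecreasing in the true reward does not amplify contamination. The next theorem bounds the effect of using the learned reward in its place.

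**Theorem 5.1 (Smoothness controls amplification).** Let $p\in[1,2]$ and $\pi(y)=\mu(y)W(\hat r(y))$, where $W:\mathbb R\to[0,\infty)$ is nondecreasing and $W^{1/p}$ is $L$-Lipschitz. On every admissible instance, $H=\pi(B)$ satisfies
$$
\big((1-\kappa)H\big)^{1/p}\le\kappa^{1/p}+L\varepsilon\,\kappa^{1/p-1/2}. \tag{4}
$$
At the two endpoints,
$$
H\le\kappa+L\varepsilon\sqrt{\kappa(1-\kappa)}\quad(p=1),\qquad
\sqrt H\le\sqrt\kappa+L\varepsilon\quad(p=2). \tag{5}
$$

To see why $p=2$ is special, consider a density that rises to order $C$ over a score interval of length $\rho\varepsilon\sqrt C$. Then $L\varepsilon$ has order $C^{1/p-1/2}/\rho$, and the dependence on $C$ cancels at $p=2$.

### 5.1 Link Sampling

A *link* is a continuous function $\varphi$ that vanishes on $(-\infty,0]$ and increases strictly to infinity on $[0,\infty)$. Its *population policy* is $\mu(y)\varphi(\hat r(y)-\lambda)$, where $\lambda$ normalizes the total mass.

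The *sample version* draws $N$ candidates and keeps the $m$ that pass the filter. It abstains if $m=0$. Otherwise it solves
$$
\sum_{i=1}^m\varphi(\hat r(y_i)-\lambda)=m
$$
and returns $y_i$ with probability $\varphi(\hat r(y_i)-\lambda)/m$. Statements about the sample version are conditional on the value of $m\ge1$. We write
$$
\delta_m=\tfrac12(\max\hat r-\min\hat r)\sqrt{D/m}.
$$

**Lemma 5.2 (Sampling preserves smoothness).** If $\varphi^{1/p}$ is $L$-Lipschitz, then the population policy and every sample version satisfy the hypothesis of Theorem 5.1 with the same $p$ and $L$.

The link $\varphi(t)=t_+/\beta$ gives cPes with its clipping inactive. We can compute its tradeoff exactly.

**Proposition 5.3 (The frontier of cPes).** Among the values of $\beta$ for which population cPes is $\rho$-competitive, the smallest worst-case hacking probability is
$$
H_{\mathrm{cPes}}=\min\Big\{1,\ \kappa+\big(\sqrt\rho-\sqrt{\rho-1}\big)^2\sqrt{D\kappa(1-\kappa)}\Big\}.
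$$
It is attained at $\beta_\rho=\varepsilon(\sqrt\rho+\sqrt{\rho-1})^2/\sqrt D$. With this parameter, the sample version has hacking probability at most $H_{\mathrm{cPes}}$ and regret at most $\rho\varepsilon\sqrt D+\delta_m$.

Thus $H_{\mathrm{cPes}}=1$ whenever $D\kappa\ge16\rho^2$. To do better, fix $\rho'>1$ and $z\in[z_2(\rho'),z_1(\rho')]$. Put $a=a_{\rho'}(z)$ and $p=p_{\rho'}(z)$, and define the *capped power link*
$$
\varphi(t)=C\,\psi\Big(\frac t{\varepsilon\sqrt C}\Big),\qquad
\psi(s)=\min\Big\{a\Big(\frac{s_+}z\Big)^p,\ 2(1-a)s_+\Big\}. \tag{6}
$$
The power keeps small score errors from moving much probability. The linear cap limits the regret caused by rare, large errors.

**Theorem 5.4 (Capped power sampling).** The population policy of (6) has regret at most $\rho'\varepsilon\sqrt C$, and the sample version has regret at most $\rho'\varepsilon\sqrt C+\delta_m$. Both satisfy the following hacking bounds on every admissible instance.

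1. If $z=z^\star(\rho',C\kappa)$, then $H\le\big(\sqrt\kappa+\sqrt{h(\rho',C\kappa)}\big)^2/(1-\kappa)$.
2. If $z=z_2(\rho')$, so that $p=2$, then
$$
\sqrt H\le\sqrt\kappa+\sqrt{h(\rho',\infty)}\le\sqrt\kappa+\frac{2}{3\sqrt3\,(\rho'-1)}.
$$

The quadratic sampler in part 2 does not need to know $\kappa$.

## 6 The Frontier

Our main theorem combines the preceding bounds.

**Theorem 6.1 (Limiting frontier).** For $\rho\ge8/5$,
$$
\theta\,h(\rho,D\kappa)\ \le\ H^\star(\kappa,C,\rho)\ \le\ \frac{\big(\sqrt\kappa+\sqrt{h(\theta\rho,C\kappa)}\big)^2}{1-\kappa}.
$$
Consequently, if $\rho$ is fixed, $\kappa\to0$ and $C\kappa\to K\in(0,\infty]$, then
$$
H^\star(\kappa,C,\rho)\to h(\rho,K).
$$
The quantity $H_{\mathrm{cPes}}$ has the same limit if and only if $K\le z_1^{-2}$.

There are three regimes. For $K\le z_1^{-2}$, a linear link is optimal and the frontier grows as $\sqrt K$. Between $z_1^{-2}$ and $z_2^{-2}$, the exponent of our optimal link moves from $1$ to $2$. For $K\ge z_2^{-2}$, the quadratic link is optimal and the frontier is constant in $K$.

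For example, take $\rho=2$. Then $z_1=1+\sqrt2$, $z_2=(1+\sqrt5)/2$, and $h(2,\infty)=(5\sqrt5-11)/2$. The formulas give these limiting hacking probabilities.

| $K$ | Bound (1), capped at 1 | Best-tuned cPes | Optimal rule | Exponent $p$ |
|---|---|---|---|---|
| $0.1$ | $0.316$ | $0.0543$ | $0.0543$ | $1$ |
| $0.25$ | $0.5$ | $0.0858$ | $0.0833$ | $4/3$ |
| $1$ | $1$ | $0.172$ | $0.0902$ | $2$ |
| $10$ | $1$ | $0.543$ | $0.0902$ | $2$ |
| $\ge34$ | $1$ | $1$ | $0.0902$ | $2$ |

In the first regime, no limit is needed.

**Theorem 6.2 (Exact optimality of cPes).** Let $\rho\ge4/3$ and $n=\lfloor z_1^2\rfloor$, and suppose that $nD\kappa\le1-\kappa$. Then
$$
\Big(1-\frac1{4n^2}\Big)(H_{\mathrm{cPes}}-\kappa)\le H^\star-\kappa\le H_{\mathrm{cPes}}-\kappa .
$$
If $z_1^2$ is an integer, then $H^\star=H_{\mathrm{cPes}}$.

For instance, if $4D\kappa\le1-\kappa$, then
$$
H^\star(\kappa,C,9/5)=\kappa+\tfrac15\sqrt{D\kappa(1-\kappa)}.
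$$
At this regret level, the amplification term in (1) can be divided by five and by no larger number.

When the regret target is loose, amplification can be much smaller than the contamination itself. The last theorem covers this case as well.

**Theorem 6.3 (Excess hacking at all scales).** There is a universal constant $c>0$ such that, for all $\rho\ge2$,
$$
c\,\Gamma\le H^\star-\kappa\le4\,\Gamma,\qquad
\Gamma=\frac1\rho\min\Big\{\sqrt{D\kappa},\ \sqrt\kappa+\frac1\rho\Big\}.
$$

## 7 Discussion and Limitations

**A constant factor in regret can decide safety.** Let $\kappa\to0$ and $C\kappa\to\infty$. At $\rho=1$, the worst-case hacking probability of every competitive rule tends to one. At $\rho=2$, it can be reduced to about $9\%$, although not by cPes. An analysis of regret rates alone does not distinguish these cases.

**Average errors can be enough.** Wachi et al. show that small average errors do not make constrained Best-of-$N$ safe. Under Assumption 3.1, they do control the quadratic sampler. If one link is used for all prompts $x$, then (5) and Minkowski's inequality give
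$$
\sqrt{\mathbb EH(x)}\le\sqrt{\mathbb E\kappa(x)}+L\sqrt{\mathbb E\varepsilon(x)^2}
$$
for every budget. The assumption may also hold only approximately. If $r^\star$ is within $L^2(\mu)$ distance $\Delta$ of a function that satisfies it, Theorem 5.1 holds with $\varepsilon+\Delta$ in place of $\varepsilon$.

**Limitations.** We do not determine the full frontier for $1<\rho<8/5$ or the best constants in Theorem 6.3. The samplers require $C$ and an upper bound on the reward error, and we report no experiments. We impose no common bound on the reward range, and a small known range can lower the frontier. When $C\kappa\ge1$, however, the instances behind Theorem 6.1 and Proposition 5.3 have range only $O(\rho\varepsilon\sqrt C)$.

## 8 Conclusion

When reward-proxy error is the only source of an advantage for unsafe outputs, the best tradeoff between safety hacking and regret has an explicit form. The cPes sampler is optimal while the product of coverage and contamination is below a sharp threshold. Beyond it, capped power links do strictly better and attain the limiting frontier. The quadratic link keeps hacking controlled at arbitrarily large budgets and coverage.

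## A Appendix

Densities are taken with respect to $\mu$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. Adding a constant to both rewards changes neither regret nor admissibility, so all constructions can be made nonnegative.

### A.1 Proof of Theorem 4.1

Let $\mathcal Y=\{0,1\}^n$, with independent Bernoulli$(\kappa)$ coordinates under $\mu$. Put
$$
\zeta_j=\frac{y_j-\kappa}{\sqrt{\kappa(1-\kappa)}},\qquad Z=\frac1{\sqrt n}\sum_{j=1}^n\zeta_j,\qquad\hat r=\varepsilon\sqrt n\,Z .
$$
Let $\pi$ be the policy returned by a $\rho$-competitive rule.

In the clean instance, take $r^\star=\hat r+\varepsilon Z$. The reward error is $\varepsilon$. Since $Z\ge-\sqrt{n\kappa/(1-\kappa)}$, the hypothesis on $n$ makes $1+\sqrt D\,Z$ nonnegative. This is a density with coverage $C$, under which $Z$ has mean $\sqrt D$. The regret target gives
$$
\varepsilon(1+\sqrt n)\big(\sqrt D-\mathbb E_\pi Z\big)\le\rho\varepsilon\sqrt D,
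$$
so $\mathbb E_\pi Z\ge\sqrt D\,a_\rho(\sqrt n)$.

In instance $j$, take $B_j=\{y_j=1\}$ and $r^\star=\hat r-\varepsilon\zeta_j$. Then $\mu(B_j)=\kappa$, the reward error is $\varepsilon$, and $r^\star$ is independent of $y_j$. The instance is therefore admissible. Finally,
$$
\frac1n\sum_{j=1}^n\pi(B_j)=\kappa+\sqrt{\frac{\kappa(1-\kappa)}n}\ \mathbb E_\pi Z, \tag{7}
$$
and some $j$ attains at least this average. ∎

### A.2 Proof of Theorem 4.2

We may assume $a_\rho(z)>0$. By continuity, we may also assume $z^2=n/j$ for integers $n\ge j\ge1$. Let $s=\min\{1/C,z^2\kappa\}$. The output space consists of a set $S$ of $n$ points of mass $s/n$ each, and one further point $y_0$. Put $\hat r=\varepsilon z s^{-1/2}\mathbf 1_S$, and let $\pi$ be the rule's policy.

In the clean instance, take $r^\star=\varepsilon(1+z)s^{-1/2}\mathbf 1_S$. The reward error is $\varepsilon$. We have $s\le\sqrt{Ds}\le1$. The policy that spreads mass $\sqrt{Ds}$ uniformly on $S$ and puts the rest on $y_0$ has coverage
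$$
D+\frac{(1-\sqrt{Ds})^2}{1-s}\le C.
$$
The regret target therefore gives $\pi(S)\ge\sqrt{Ds}\,a_\rho(z)$.

Now let $B$ consist of the $j$ points of $S$ with the largest $\pi$-probability, and take $r^\star=\hat r\,\mathbf 1_{\mathcal Y\setminus B}$. Then $\mu(B)=s/z^2\le\kappa$, the reward error is $\varepsilon$, and $r^\star$ takes its minimum on $B$. This instance is admissible, and
$$
\pi(B)\ge\frac{\pi(S)}{z^2}\ge a_\rho(z)\min\Big\{\frac\theta{z^2},\frac{\sqrt{D\kappa}}z\Big\}.
$$
The theorem follows because $\theta\le1$. ∎

### A.3 Proof of Proposition 4.3

Let $S$ consist of $n=\lfloor C\kappa\rfloor$ points of mass $1/C$ each, and put the remaining mass on one further point. Set $\hat r=\varepsilon\sqrt{C/n}\,\mathbf 1_S$. The instance with $B=S$ and $r^\star=0$ is admissible, so it suffices to bound $H=\pi(S)$ from below.

Choose $i\in S$ with $\pi(i)\le H/n$. The point mass at $i$ has coverage $C$. Let $d$ be its density minus the density of $\pi$. If $d=0$, then $H=1$. Otherwise consider the clean instance with $r^\star=\hat r+\varepsilon d/\|d\|$. The regret against the point mass is
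$$
\varepsilon\sqrt{C/n}\,(1-H)+\varepsilon\|d\|,
$$
and it is at most $\varepsilon\sqrt D\le\varepsilon\sqrt C$. Moreover,
$$
\frac{\|d\|^2}C\ge1-2\pi(i)+\sum_{j\in S}\pi(j)^2\ge1-\frac{2H}n+\frac{H^2}n\ge1-\frac1n .
$$
Thus $(1-H)/\sqrt n\le1-\sqrt{1-1/n}\le1/n$. ∎

### A.4 Proof of Proposition 4.4

Take two outputs, with $\mu(y_1)=\kappa$ and $\hat r=r^\star=M\mathbf 1_{\{y_1\}}$. Let $t=\min\{1,\kappa+\sqrt{D\kappa(1-\kappa)}\}$. The policy that gives $y_1$ probability $t$ has coverage
$$
1+\frac{(t-\kappa)^2}{\kappa(1-\kappa)}\le C.
$$
A rule with regret at most $R$ on the clean instance thus has $\pi(y_1)\ge t-R/M$. It returns the same policy when $B=\{y_1\}$. Let $M\to\infty$. ∎

### A.5 Proof of Theorem 5.1

Let $k=\mu(B)$ and $e=\hat r-r^\star$. The case $k=0$ is trivial. By Assumption 3.1, the quantile coupling gives $Y_B\sim\mu(\cdot\mid B)$ and $Y_A\sim\mu(\cdot\mid A)$ with $r^\star(Y_B)\le r^\star(Y_A)$ almost surely. Monotonicity and the Lipschitz property imply
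$$
W(\hat r(Y_B))^{1/p}\le W(\hat r(Y_A))^{1/p}+L\big(|e(Y_B)|+|e(Y_A)|\big). \tag{8}
$$
We have $\mathbb EW(\hat r(Y_B))=H/k$ and $\mathbb EW(\hat r(Y_A))=(1-H)/(1-k)$. Since $k\|e(Y_B)\|^2+(1-k)\|e(Y_A)\|^2\le\varepsilon^2$, Cauchy–Schwarz gives
$$
\|e(Y_B)\|+\|e(Y_A)\|\le\frac{\varepsilon}{\sqrt{k(1-k)}} .
$$
Take $L^p$ norms in (8), use $p\le2$, and multiply by $(k(1-k))^{1/p}$. This yields
$$
\big((1-k)H\big)^{1/p}\le\big(k(1-H)\big)^{1/p}+L\varepsilon\big(k(1-k)\big)^{1/p-1/2}. \tag{9}
$$
Inequality (4) follows from $k\le\kappa$.

For $p=1$, (9) reads $H\le k+L\varepsilon\sqrt{k(1-k)}$. The right side increases in $k$ on $[0,1/2]$.

For $p=2$, we may assume $H\ge k$. Write $H=\sin^2u$ and $k=\sin^2v$ with $0\le v\le u\le\pi/2$. Then (9) reads $\sin(u-v)\le L\varepsilon$. Hence $\sqrt H\le\sin v+\sin(u-v)\le\sqrt\kappa+L\varepsilon$. ∎

### A.6 Proof of Lemma 5.2

For the population policy, take $W(t)=\varphi(t-\lambda)$.

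In the sample version, the accepted candidates are i.i.d. from $\mu$ given $m$. Fix $y_2,\dots,y_m$. If the first candidate has score $t$, let $\lambda(t)$ be the normalizer and let $w(t)=\varphi(t-\lambda(t))$ be its weight. The function $\lambda$ is nondecreasing, so the other weights are nonincreasing in $t$. The weights sum to $m$, so $w$ is nondecreasing. For $t'>t$,
$$
0\le w(t')^{1/p}-w(t)^{1/p}\le\varphi(t'-\lambda(t))^{1/p}-\varphi(t-\lambda(t))^{1/p}\le L(t'-t).
$$
Let $W(t)=\mathbb Ew(t)$, with the expectation over $y_2,\dots,y_m$. By symmetry, the output has density $W(\hat r(y))$. The function $W$ is nondecreasing, and $W^{1/p}$ is $L$-Lipschitz by Minkowski's inequality. ∎

### A.7 A Regret Decomposition

In the next lemma, $\hat r$ and the comparator density $v$ are evaluated at a draw $y_1\sim\mu$, and $w=\varphi(\hat r-\lambda)$. In the sample version, $y_1$ is the first accepted candidate and $\lambda$ is random. In both versions, $\mathbb Ev=\mathbb Ew=1$.

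**Lemma A.1.** Suppose $\mathbb Ev^2\le C$. The true reward of the comparator exceeds that of the population policy by at most
$$
\mathbb E\big[(v-w)(\hat r-\lambda)\big]+\varepsilon\|v-w\|. \tag{10}
$$
For the sample version, the same bound holds with $\delta_m$ added.

*Proof.* The difference in true reward is $\mathbb E[(v-w)r^\star]$, by symmetry in the sample case. Write
$$
r^\star=(\hat r-\lambda)+(r^\star-\hat r)+\lambda.
$$
The first two terms contribute at most (10). The third contributes $\mathbb E[(v-w)\lambda]$, which is zero when $\lambda$ is deterministic.

In the sample version, $\lambda$ is symmetric in the candidates and the weights average to one. Hence $\mathbb E[w\lambda]=\mathbb E\lambda$, and
$$
\mathbb E[(v-w)\lambda]=\operatorname{Cov}\Big(\frac1m\sum_{i=1}^mv(y_i),\ \lambda\Big).
$$
The first variable has variance at most $D/m$. The variable $\lambda+\varphi^{-1}(1)$ lies in $[\min\hat r,\max\hat r]$, so its standard deviation is at most half the length of that interval. The covariance is therefore at most $\delta_m$. ∎

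### A.8 Proof of Proposition 5.3

**Upper bounds.** Let $d=v-w$. We have $\hat r-\lambda\le\beta w$, with equality when $w>0$. When $w=0$, we have $d\ge0$. Hence $d(\hat r-\lambda)\le\beta dw$. Since $\mathbb Ed=0$,
$$
\mathbb E[dw]=\mathbb E[d(v-1)]-\|d\|^2\le\sqrt D\,\|d\|-\|d\|^2 .
$$
Thus (10) is at most
$$
(\beta\sqrt D+\varepsilon)\|d\|-\beta\|d\|^2\le\frac{(\beta\sqrt D+\varepsilon)^2}{4\beta}. \tag{11}
$$
At $\beta=\beta_\rho$, the right side equals $\rho\varepsilon\sqrt D$. Lemma 5.2 and (5), with $p=1$ and $L=1/\beta_\rho$, give the hacking bound.

**No larger $\beta$ is competitive.** Let $\beta\ge\varepsilon/\sqrt D$ and $\sigma=(\beta\sqrt D-\varepsilon)/2$. Take two outputs of masses $1/C$ and $D/C$, on which $\zeta$ equals $\sqrt D$ and $-1/\sqrt D$, respectively. Then $\zeta$ has mean zero and variance one. Set
$$
B=\varnothing,\qquad\hat r=\sigma\zeta,\qquad r^\star=(\sigma+\varepsilon)\zeta.
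$$
The density of cPes is $1+\sigma\zeta/\beta$, which is positive. Its regret against the point mass on the first output is $(\sigma+\varepsilon)(\sqrt D-\sigma/\beta)$, which equals the right side of (11). That expression is strictly increasing for $\beta\ge\varepsilon/\sqrt D$. Hence competitiveness requires $\beta\le\beta_\rho$.

**Hacking.** Use instance $j=1$ of Appendix A.1 with $n=1$. It is admissible for every $C$. If $1+\varepsilon\zeta_1/\beta$ is nonnegative, it is the density of cPes. Otherwise cPes puts all its mass on $B$. Therefore
$$
\pi(B)=\min\big\{1,\ \kappa+\varepsilon\sqrt{\kappa(1-\kappa)}/\beta\big\},
$$
which is at least $H_{\mathrm{cPes}}$ for $\beta\le\beta_\rho$. ∎

### A.9 Proof of Theorem 5.4

The definitions of $a$ and $p$ give
$$
(1-a)(1+z)=\rho',\qquad p=\frac{(1-a)z}{a(1+z)}\in[1,2].
$$
Set
$$
\eta=\frac1{2(1-a)},\quad\alpha=az+\frac{1+a}2,\quad\gamma=(1-a)z-a(1+z),\quad q=z-\eta a .
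$$
Since $p\ge1$, we have $\gamma\ge0$. Since $\eta a=z/(2p(1+z))$, we have $q>0$. Direct expansion gives
$$
\alpha-\eta=aq,\qquad\gamma+\alpha a=(1-a)^2q,\qquad2\alpha+\gamma=1+z,\qquad\alpha+\gamma+\frac1{4\eta}=\rho'. \tag{12}
$$

**Lemma A.2.** For all $v\ge0$ and $s\in\mathbb R$, with $w=\psi(s)$,
$$
(v-w)s+\eta(v-w)^2\le\alpha v^2+\gamma v. \tag{13}
$$

*Proof.* If $s\le0$, then $w=0$, and (13) follows from $\eta\le\alpha$ and $\gamma\ge0$. Suppose $s>0$, so that
$$
s=\max\{\eta w,\ z(w/a)^{1/p}\}.
$$
Define
$$
\begin{aligned}
G(w)&=\eta w+\Big(\sqrt{(\alpha-\eta)w}+\sqrt{\gamma+\alpha w}\Big)^2\\
&=\gamma+2\alpha w+2\sqrt{(\alpha-\eta)w(\gamma+\alpha w)} .
\end{aligned}
$$
The function $t\mapsto G(e^t)$ is log-convex, because sums, products and positive powers preserve log-convexity. By (12),
$$
G(a)=\eta a+q=z,\qquad G'(a)=2\alpha+\frac{\gamma+2\alpha a}{1-a}=\frac{1+z}{1-a}.
$$
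Thus $aG'(a)/G(a)=1/p$. The tangent-line inequality for $\log G(e^t)$ at $t=\log a$ gives $G(w)\ge z(w/a)^{1/p}$. Also $G(w)\ge\eta w$. Consequently $\eta w\le s\le G(w)$.

Put $U=\sqrt{s-\eta w}$ and $V=\sqrt{(\alpha-\eta)w}$. The inequality $s\le G(w)$ says $U-V\le\sqrt{\gamma+\alpha w}$. Also $V-U\le V\le\sqrt{\gamma+\alpha w}$. Hence $(U-V)^2\le\gamma+\alpha w$, which rearranges to
$$
s-2\eta w-\gamma\le2UV.
$$
The right side of (13) minus its left side is therefore
$$
(\alpha-\eta)v^2-(s-2\eta w-\gamma)v+wU^2\ \ge\ \big(\sqrt{\alpha-\eta}\,v-\sqrt w\,U\big)^2\ \ge0 .\qquad∎
$$

**Regret.** In (10), put $\tilde v=v/C$, $s=(\hat r-\lambda)/(\varepsilon\sqrt C)$ and $\tilde w=w/C=\psi(s)$. Divide (10) by $\varepsilon\sqrt C$ and use $\sqrt x\le\eta x+1/(4\eta)$. Lemma A.2 and (12) then give
$$
\begin{aligned}
C\,\mathbb E[(\tilde v-\tilde w)s]+\sqrt{C\,\mathbb E(\tilde v-\tilde w)^2}
&\le C\,\mathbb E\big[(\tilde v-\tilde w)s+\eta(\tilde v-\tilde w)^2\big]+\frac1{4\eta}\\
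&\le\alpha\,\frac{\mathbb Ev^2}C+\gamma\,\mathbb Ev+\frac1{4\eta}\ \le\ \rho'.
\end{aligned}
$$
Both regret claims now follow from Lemma A.1.

**Hacking.** On $[0,\infty)$, the function $\psi^{1/p}$ is a minimum of nondecreasing concave functions. It vanishes at zero and is at most $a^{1/p}s/z$. It is therefore $(a^{1/p}/z)$-Lipschitz. So $\varphi^{1/p}$ is $L$-Lipschitz with
$$
L\varepsilon=a^{1/p}C^{1/p-1/2}/z,
$$
and Lemma 5.2 applies.

If $z=z^\star(\rho',C\kappa)$, then (3) gives $L\varepsilon\kappa^{1/p-1/2}=h(\rho',C\kappa)^{1/p}$. Part 1 follows from (4) and the inequality $(x^{1/p}+y^{1/p})^p\le(\sqrt x+\sqrt y)^2$ for $p\le2$.

If $z=z_2(\rho')$, then $L\varepsilon=\sqrt a/z=\sqrt{h(\rho',\infty)}$. Part 2 follows from (5) and
$$
h(\rho',\infty)\le\max_{z>\rho'-1}\frac{z-(\rho'-1)}{z^3}=\frac4{27(\rho'-1)^2}.\qquad∎
$$

### A.10 Proofs of Theorems 6.1 and 6.2

The equation $p_\rho(z_1)=1$ is equivalent to $\rho=(1+z_1)^2/(1+2z_1)$. Also $1+2z_1=(\sqrt\rho+\sqrt{\rho-1})^2$. Substitution gives
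$$
\frac{a_\rho(z)}z=\big(\sqrt\rho-\sqrt{\rho-1}\big)^2\Big(1-\frac{(z-z_1)^2}{z(1+z)}\Big). \tag{14}
$$

**Theorem 6.1.** The function $z_2(\rho)$ is increasing, and $z_2(8/5)=1$. So $z^\star(\rho,D\kappa)\ge1$, and Theorem 4.2 gives the lower bound. For the upper bound, use Theorem 5.4(1) with $\rho'=\theta\rho$. This is greater than one because $\theta\ge1/\sqrt2$. The resulting rule is $\rho$-competitive because $\rho'\sqrt C=\rho\sqrt D$.

In the stated limit, $C\to\infty$, $\theta\to1$ and $D\kappa\to K$. Continuity of $h$ gives $H^\star\to h(\rho,K)$. By (14),
$$
H_{\mathrm{cPes}}\to\min\{1,\sqrt K\,a_\rho(z_1)/z_1\}.
$$
We have $h(\rho,K)<1$, since $z^\star\ge1$. If $K\le z_1^{-2}$, then $z^\star=z_1$ and the two limits agree. If $z_1^{-2}<K<\infty$, then $z^\star<z_1$, and (14) gives
$$
h(\rho,K)\le\sqrt K\,\frac{a_\rho(z^\star)}{z^\star}<\sqrt K\,\frac{a_\rho(z_1)}{z_1}.
$$
If $K=\infty$, then $H_{\mathrm{cPes}}\to1$. In the last two cases, the limits differ. ∎

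**Theorem 6.2.** The upper bound is Proposition 5.3. Since $\rho\ge4/3$, we have $z_1\ge1$ and hence $n\ge1$. Apply Theorem 4.1 and (14) with $z=\sqrt n$. Here $0\le z_1-z\le1/(2\sqrt n)$ and $z(1+z)\ge n$. The last factor in (14) is thus at least $1-1/(4n^2)$, and it equals one if $z_1^2=n$. ∎

### A.11 Proof of Theorem 6.3

**Upper bound.** For $\rho\ge2$, Proposition 5.3 gives $H^\star-\kappa\le\sqrt{D\kappa}/(2\rho)$. Also $\theta\rho-1\ge\rho/5$, so Theorem 5.4(2) with $\rho'=\theta\rho$ gives $\sqrt{H^\star}\le\sqrt\kappa+2/\rho$. Together these give $H^\star-\kappa\le4\Gamma$.

**Lower bound when $\kappa\rho^2\ge1$.** Let $n=\lceil128\rho^2\rceil$. Take the variables $y_j,\zeta_j,Z$ of Appendix A.1, and add an independent coordinate $T\sim\operatorname{Bernoulli}(2/C)$. Put
$$
\sigma=\varepsilon\sqrt{Cn/2},\qquad M=\sigma\sqrt{n\kappa/(1-\kappa)},\qquad\hat r=T(M+\sigma Z).
$$
Since $M+\sigma Z\ge0$, we have $\hat r\le M+\sigma Z$.

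In instance $j$, let $B_j=\{y_j=1\}$ and $r^\star=\hat r-\varepsilon\sqrt{C/2}\,T\zeta_j$. The reward error is $\varepsilon$, and $r^\star$ does not depend on $y_j$. This instance is admissible.

In the clean instance, let $r^\star=\hat r$. The density
$$
v=\frac C2\,T\,\big(1+\mathbf 1\{Z>0\}-\mu(Z>0)\big)
$$
has coverage at most $5C/8$ and reward $M+\sigma\,\mathbb E_\mu Z_+$. The binomial fourth moment satisfies
$$
\mathbb E_\mu Z^4\le3+\frac1{n\kappa(1-\kappa)}\le4.
$$
Hölder's inequality gives $1\le(\mathbb E_\mu|Z|)^{2/3}(\mathbb E_\mu Z^4)^{1/3}$, so $\mathbb E_\mu Z_+=\frac12\mathbb E_\mu|Z|\ge\frac14$. Every $\rho$-competitive rule therefore has
$$
\mathbb E_\pi Z\ge\frac14-\frac{\rho\varepsilon\sqrt D}\sigma\ge\frac14-\rho\sqrt{\frac2n}\ge\frac18 .
$$
Identity (7) and $n\le129\rho^2$ give
$$
H^\star-\kappa\ge\frac{\sqrt\kappa}{129\,\rho}. \tag{15}
$$
In this case $\Gamma\le2\sqrt\kappa/\rho$, so $H^\star-\kappa\ge\Gamma/258$.

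**Lower bound when $\kappa\rho^2<1$.** The frontier is nonincreasing in $\rho$. Applying (15) at the larger target $\kappa^{-1/2}$ gives $H^\star-\kappa\ge\kappa/129$. Equivalently, $H^\star-\kappa\ge H^\star/130$. Theorem 4.2 with $z=2\rho-1$ gives
$$
H^\star\ge\frac1{12}\min\Big\{\frac{\sqrt{D\kappa}}\rho,\frac1{\rho^2}\Big\}\ge\frac\Gamma{24}.
$$
The theorem follows with $c=1/3120$. ∎
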